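# On the Complexity of the Aubin Property over the Second-order Cone and Other Curved Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of deciding the Aubin property for affine complementarity problems with rational data over products of a fixed proper cone. Let the cone be nonpolyhedral and semialgebraic over $\mathbb Q$, for instance the three-dimensional second-order cone. Under ample parameterization the problem is then $\forall\mathbb R$-complete, even for monotone problems with exactly one solution for each parameter. For arbitrary parameterizations it is $\forall\exists\mathbb R$-complete. For rational polyhedral cones the corresponding classes are coNP and $\Pi_2^p$. The ample case is solvable in polynomial time for a fixed number of second-order cones of arbitrary dimensions. Finally, the Aubin property of a strictly feasible linear second-order cone program with respect to its objective is $\forall\mathbb R$-complete.

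**Keywords** Second-order cone · Projection · Aubin property · Complementarity problem · Theory of the reals

**Mathematics Subject Classifications (2020)** Primary: 49J53 · 90C31 · Secondary: 90C33 · 68Q17

## 1 Introduction

Models of frictional contact and grasping lead to complementarity conditions over many copies of the second-order cone
$$\mathcal K^n:=\{y=(y^t,y_n)\in\mathbb R^{n-1}\times\mathbb R\mid y_n\ge\|y^t\|\}.$$
One would like to be able to test whether their solutions depend on the data in a Lipschitz way. We study this question for any *proper* cone $C\subset\mathbb R^n$, that is, a closed convex pointed cone with nonempty interior. With $C^*$ the dual cone and $F(x,y):=My+Bx+q$, consider the solution map
$$L(x):=\{y\in C^m\mid F(x,y)\in(C^*)^m,\ \langle y,F(x,y)\rangle=0\}.\tag{1.1}$$
It has the *Aubin property* around $(0,\bar y)\in\operatorname{Graph}L$ if, for some $\kappa>0$,
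$$L(x)\cap(\bar y+\kappa^{-1}\mathbb B)\subset L(x')+\kappa\|x-x'\|\mathbb B\quad\text{for all }x,x'\in\kappa^{-1}\mathbb B,\tag{1.2}$$
where $\mathbb B$ is the closed unit ball. The parameterization is *ample* if $B$ is surjective.

For polyhedral $C$ and ample parameterizations, Dontchev and Rockafellar [8] characterized (1.2) by a finite condition on pairs of faces. For $C=\mathbb R_+$ and $q=\bar y=0$ it says that $M$ is a P-matrix, which is coNP-complete to decide [7]. Outrata and Sun [19] computed the limiting coderivative of the projection onto $\mathcal K^n$. They obtained a test that is exact in the ample case and sufficient otherwise. Later work gave finer sufficient conditions for general $B$ [11] and a description of unique solvability over one second-order cone [25]. Ma and Sun [15] proved that, under canonical perturbations, the Aubin property equals strong regularity over all $C^2$-cone reducible sets. These results do not say whether a nonpolyhedral cone admits a combinatorial test like that of [8], or whether a coderivative test can be exact for general $B$.

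Our aim is to address both questions by finding the exact complexity of (1.2). For fixed $C$, let $\mathrm{AUBIN}(C)$ be the problem of deciding (1.2), given $m$, rational $M,B,q$ and a rational $\bar y\in L(0)$. Throughout, *semialgebraic* means definable by polynomials with integer coefficients. We prove the following classification.

| Proper cone $C$ | Surjective $B$ | Arbitrary $B$ |
|---|---|---|
| rational polyhedral | coNP-complete | $\Pi_2^p$-complete |
| semialgebraic, nonpolyhedral | $\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |

Here $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time, in the Turing model, to the truth of sentences over the real field with the indicated quantifier blocks. The inclusions $\mathrm{coNP}\subset\forall\mathbb R\subset\forall\exists\mathbb R$ are believed to be strict. If they are, then for no cone in the second row does instability always have a short certificate, such as a pair of faces. Nor can an implication between polynomial conditions, formed in polynomial time from the data, characterize (1.2) for general $B$.

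The $\forall\mathbb R$-hardness persists for monotone problems with exactly one solution for every $x$. Over polyhedral cones such problems are automatically Lipschitz stable; that this can fail over the semidefinite cone is known from [1]. We also obtain doubly exponential Lipschitz constants, a polynomial algorithm for the ample case with a fixed number of second-order cones, and results on the semidefinite cone, the exponential cone and second-order cone programs.

Section 2 shows that the B-subdifferential of the projection onto a curved cone encodes multiplication. Section 3 applies this to stability. Encoding polynomial systems in geometric conditions goes back to Mnëv [18]. The principle that curved constraints cause $\exists\mathbb R$-hardness is due to Miltzow and Schmiermann [17], who simulate multiplication approximately. Here orthogonality provides it exactly.

We call $M$ positive semidefinite if $\langle y,My\rangle\ge0$ for all $y$; symmetry is not required. As in [19], $D^*$ is the limiting coderivative, $\bar\partial_BS(z)$ is the set of limits of Jacobians $S'(z_i)$ with $z_i\to z$, and its convex hull $\bar\partial S(z)$ is the Clarke Jacobian. If $q=0$, then $\operatorname{Graph}L$ is a cone. By scaling, the Aubin property around $(0,0)$ then means that $L$ is *globally Lipschitz*: for some $\kappa$, one has $L(x)\subset L(x')+\kappa\|x-x'\|\mathbb B$ for all $x,x'$.

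We use two known facts.

**(F1)** Let $P$ be a finite system of integer polynomials of degree at most two. Deciding $\exists w\in[0,1]^l:P(w)=0$ is $\exists\mathbb R$-complete, and deciding
$$\forall a\in[0,1]^k\ \exists b\in[0,1]^l:\ P(a,b)=0\tag{1.3}$$
is $\forall\exists\mathbb R$-complete. This is proved in [22] for bounded degree. New existential variables for the monomials lower the degree to two.

**(F2)** There is a polynomial $\pi$ with the following property. If a formula of length $\ell$ with at most two quantifier blocks defines a nonempty upward closed subset of $\mathbb R$, then this set contains $2^{2^{\pi(\ell)}}$. This follows from effective quantifier elimination [2, Theorem 14.16] and Cauchy's root bound. The number is described by $\pi(\ell)$ squarings, so a leading "for some large $\kappa$" can be removed from a universal or universal-existential formula. This device is taken from [5, 14].

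## 2 Arithmetic of the Projection

Let $S$ be the metric projection onto a proper cone $C$. The matrices in $\bar\partial_BS(0)$ are symmetric with spectrum in $[0,1]$, and they include $0$ and $I$. Since $S$ is positively homogeneous, $\bar\partial_BS(z)\subset\bar\partial_BS(0)$ for all $z$. Put
$$\Theta=\Theta(C):=\{(u,v)\mid Vu=u,\ Vv=0\ \text{ for some }V\in\bar\partial_BS(0)\}.$$
If $(u,v)\in\Theta$, then $\langle u,v\rangle=0$ and $(\lambda u,\mu v)\in\Theta$ for all real $\lambda,\mu$. All pairs $(u,0)$ and $(0,v)$ lie in $\Theta$. Moreover, $\Theta(C^m)=\Theta(C)^m$ after reordering the coordinates.

We call $C$ *curved* if its boundary is a twice continuously differentiable hypersurface near some point at which the second fundamental form is nonzero. Fix rational vectors $e\in\operatorname{int}C$ and $e^*\in\operatorname{int}C^*$.

**Lemma 1** *Every nonpolyhedral semialgebraic proper cone is curved. If $C$ is curved, then there are rational vectors $y^0,d$, a function $f$ on $[-1,1]$ with continuous $f''>0$, and a continuous map $s:[-1,1]\to C^*$ such that, with $p(\alpha):=y^0+\alpha d+f(\alpha)e$,*

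(i) *$y^0+\alpha d+\beta e\in\operatorname{bd}C$ exactly when $\beta=f(\alpha)$, and $s(\alpha)$ is the only $s\in C^*$ with $\langle s,e\rangle=1$ and $\langle s,p(\alpha)\rangle=0$;*

(ii) *$\langle s(\alpha),d\rangle=-f'(\alpha)$, and $\langle s(\alpha'),p(\alpha)\rangle>0$ for $\alpha\ne\alpha'$;*

(iii) *$(u,s(\alpha))\in\Theta$ whenever $\langle u,s(\alpha)\rangle=0$;*

(iv) *$d+f'(0)e$ is not in the linear span of $C\cap s(0)^\perp$.*

*Proof* The function $\varphi(y):=\min\{\beta\mid y+\beta e\in C\}$ is finite and sublinear. It satisfies $\varphi(y+\beta e)=\varphi(y)-\beta$, $C=\{\varphi\le0\}$ and $\operatorname{bd}C=\{\varphi=0\}$. Wherever it is twice continuously differentiable, $\langle\nabla\varphi,e\rangle=-1$ and $\varphi''e=0$. By the implicit function theorem, $C$ is therefore curved exactly when $\varphi$ is twice continuously differentiable near some point with $\varphi''\neq0$.

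If $C$ is semialgebraic, then $\varphi$ is twice continuously differentiable on a dense open set with finitely many components. If $\varphi''$ vanishes there, the convex function $\varphi$ is a maximum of finitely many linear functions, and $C$ is polyhedral. This proves the first claim.

Now let $C$ be curved. Choose rational $y^0,d$ such that $\varphi$ is twice continuously differentiable near $y^0+[-1,1]d$ and $f(\alpha):=\varphi(y^0+\alpha d)$ has $f''>0$. Put
$$s(\alpha):=-\nabla\varphi(y^0+\alpha d)=-\nabla\varphi(p(\alpha)).$$
Then (i) and the first part of (ii) are immediate. The second part of (ii) follows from
$$\langle s(\alpha'),p(\alpha)\rangle=\langle s(\alpha'),p(\alpha)-p(\alpha')\rangle=f(\alpha)-f(\alpha')-f'(\alpha')(\alpha-\alpha').$$

For (iii), let $\nu$ be the outer unit normal at $p(\alpha)$, and let $W$ be the positive semidefinite Weingarten map there. For $\tau>0$, the inverse function theorem in normal coordinates shows that $S$ is differentiable at $p(\alpha)+\tau\nu$. The derivative vanishes on $\nu$ and equals $(I+\tau W)^{-1}$ on $\nu^\perp$. Letting $\tau\downarrow0$ gives $I-\nu\nu^T\in\bar\partial_BS(0)$.

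For (iv), let $y\in C\cap s(0)^\perp$. Then $\varphi(p(0)+\tau y)=0$ for all $\tau\ge0$. Since $\varphi''(p(0))$ is positive semidefinite, $y$ lies in its kernel. But its quadratic form takes the value $f''(0)>0$ at $d+f'(0)e$. □

A *representation* of a set $X\subset\mathbb R^l$ consists of an integer matrix $A$, an integer vector $c$ and a rational affine map $\Pi$ such that
$$X=\Pi\big(\{\theta\in\Theta^m\mid A\theta=c\}\big)$$
and
$$\theta\in\Theta^m,\ A\theta=0\ \Longrightarrow\ \theta=0.\tag{2.1}$$
Representability is preserved by products, by rational affine images and by adding rational affine equations. If $X\subset\mathbb R^{2n}$ is representable, then so is $X\cap\Theta$: adjoin a block $\theta_{m+1}$ and the equation $\theta_{m+1}=\Pi(\theta)$.

**Theorem 1** *Let $C$ be a fixed curved proper cone. From a system $P$ of integer polynomials of degree at most two, one can compute in polynomial time a representation of $\{w\in[0,1]^l\mid P(w)=0\}$.*

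*Proof* Consider one block $(u,v)\in\Theta$ with $u+v=e$. Condition (2.1) holds because $u\perp v$. By Lemma 1 (iii), the solutions include the nonconstant continuous curve $v=s(\alpha)/\|s(\alpha)\|^2$, $u=e-v$. Hence some coordinate of $v$ takes all values in an interval of positive length. Taking the difference of two copies and scaling, we obtain for any given $R$ a representable set $D\supset[-R,R]$.

Next take $(u,v)\in\Theta\cap D^{2n}$ and impose $\langle v,e\rangle=1$ and $u\in\operatorname{span}\{d,e\}$. The vectors $d,e$ are independent by Lemma 1 (ii). Thus
$$\xi=\langle v,d\rangle,\qquad u=\eta d-\zeta e$$
define rational linear functions $\xi,\eta,\zeta$ of the block. Orthogonality of $u$ and $v$ says that $\zeta=\xi\eta$.

Conversely, let $R$ be large and take $v=s(\alpha)$. Lemma 1 (iii) shows that every triple $(\xi,\eta,\xi\eta)$ with $\xi=-f'(\alpha)$ and $|\eta|\le1$ occurs. The range of $-f'$ contains an interval $[\xi_0-\rho,\xi_0+\rho]$ with rational $\xi_0$ and rational $\rho>0$. Applying the map $(\xi,\eta,\zeta)\mapsto((\xi-\xi_0)/\rho,\ \eta,\ (\zeta-\xi_0\eta)/\rho)$, we obtain a fixed representable set $G$ with
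$$\{(\xi,\eta,\xi\eta)\mid|\xi|,|\eta|\le1\}\subset G\subset\{(\xi,\eta,\zeta)\mid\zeta=\xi\eta\}.\tag{2.2}$$

Add to $P(w)=0$ the equations $w_i=\omega_i^2$ and $1-w_i=\tilde\omega_i^2$ in new variables. All real solutions of the enlarged system lie in $[-1,1]^{3l}$. Take one copy of $G$ for each quadratic monomial, and equate the coordinates that stand for the same variable. The polynomial equations become affine equations in these coordinates. By (2.2), projection onto $w$ gives the required set. □

*Example 1* Let $C=\mathcal K^n$. By [19, Lemma 1], $\bar\partial_BS(0)$ consists of $0$, $I$ and the matrices
$$V(\nu,\lambda):=\frac12\begin{bmatrix}2\lambda I+(1-2\lambda)\nu\nu^T&\nu\\ \nu^T&1\end{bmatrix},\qquad\|\nu\|=1,\ \lambda\in[0,1].$$
Such a matrix has eigenvalue $1$ on $(\nu,1)$, eigenvalue $0$ on $(-\nu,1)$, and eigenvalue $\lambda$ on their orthogonal complement. With $\det(u):=u_n^2-\|u^t\|^2$, it follows that
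$$\Theta(\mathcal K^n)=\{(u,v)\mid\langle u,v\rangle=0,\ \det(u)\det(v)=0\}.\tag{2.3}$$
For $n=3$, multiplication is carried by the pairs $u=(\eta,0,-\xi\eta)$, $v=(\xi,\sqrt{1-\xi^2},1)$.

## 3 Complexity of Stability Tests

From now on, $S$ denotes the projection onto the cone over which the problem is posed. If $B$ is surjective and $\bar z:=\bar y-F(0,\bar y)$, then (1.2) is equivalent to
$$v\in D^*S(\bar z)(v-M^Tv)\ \Longrightarrow\ v=0.\tag{3.1}$$
This is the test of [19, Section 3]. It holds for every closed convex cone by [21, Exercise 6.7 and Theorem 9.40]. Over a product, the coderivative acts blockwise [21, Proposition 6.41].

For monotone problems only $\Theta$ matters. The next lemma is essentially a special case of the results on monotone maps in [12]. We prove the form we need.

**Lemma 2** *Let $K$ be a proper cone, let $M$ be positive semidefinite, and let $L(x)=\{y\in K\mid My+x\in K^*,\ \langle y,My+x\rangle=0\}$. The following are equivalent:*

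(i) *$L$ has the Aubin property around $(0,0)$;*

(ii) *$(u,Mu)\in\Theta(K)$ only for $u=0$;*

(iii) *$L$ is single-valued and Lipschitz on the whole space.*

*In this case every Lipschitz constant $\kappa$ of $L$ satisfies*
$$\|h\|\le(1+\kappa\|I-M\|)\,\|(MV+I-V)h\|\quad\text{for all }h\text{ and all }V\in\bar\partial_BS(0).\tag{3.2}$$
*Whether or not* (i)–(iii) *hold, $y,y'\in L(x)$ implies $(y-y',M(y-y'))\in\Theta(K)$.*

*Proof* Let $\Phi(z):=MS(z)+z-S(z)$. Then
$$L(x)=S(\Phi^{-1}(-x)),\qquad\Phi^{-1}(-x)=\{y-My-x\mid y\in L(x)\}.$$

Under (i), $L$ is globally Lipschitz with some constant $\kappa$, so $\Phi^{-1}$ is globally Lipschitz with constant $\kappa':=1+\kappa\|I-M\|$. Wherever $\Phi'(z)$ exists, it is therefore surjective and its inverse has norm at most $\kappa'$. Passing to limits gives (3.2). If $Vu=u$ and $VMu=0$, then $h:=u-Mu$ satisfies $(MV+I-V)h=0$. Hence $u=Vh=0$, which proves (ii).

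Next we claim that
$$W\in\bar\partial S(0),\quad(MW+I-W)h=0,\quad u:=Wh\ \Longrightarrow\ (u,Mu)\in\Theta(K).\tag{3.3}$$
Indeed, $Mu=u-h$, so $\langle u,u-h\rangle\ge0$, that is, $\|u-h/2\|\ge\|h\|/2$. Write $W$ as a convex combination, with positive weights, of matrices $V_i\in\bar\partial_BS(0)$. Each satisfies $\|V_ih-h/2\|\le\|h\|/2$. Strict convexity of the ball gives $V_1h=u$ and $\langle h,(V_1-V_1^2)h\rangle=0$. Hence $V_1^2h=V_1h$, so $V_1u=u$ and $V_1Mu=0$. This proves (3.3).

Under (ii), the hypotheses of (3.3) force $u=0$ and $h=u-Mu=0$. By Clarke's inverse function theorem [6, Theorem 7.1.1], $\Phi$ has a Lipschitz inverse near $0$. By homogeneity it has one globally, which gives (iii). Clearly (iii) implies (i).

Finally, let $y,y'\in L(x)$, and let $z,z'$ be the corresponding points of $\Phi^{-1}(-x)$. The mean value theorem [6, Proposition 2.6.5] gives $y-y'=W(z-z')$ with $W\in\bar\partial S(0)$. Apply (3.3) with $h=z-z'$. □

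**Theorem 2** *Let $C$ be a proper cone, and restrict $\mathrm{AUBIN}(C)$ to surjective $B$.*

(i) *If $C$ is curved, the problem is $\forall\mathbb R$-hard, already for $B=I$, $q=\bar y=0$ and positive semidefinite $M$.*

(ii) *If $C$ is semialgebraic and nonpolyhedral, the problem is $\forall\mathbb R$-complete. The hard instances in* (i) *can then be chosen so that $L(x)$ is a singleton for every $x$.*

(iii) *If $C$ is rational polyhedral, the problem is coNP-complete.*

*Proof* We first turn a representation $(A,c,\Pi)$ of a set $X$, with $m$ blocks, into a matrix $M$. For
$$u=(u_0,u_1,\dots,u_m,v_1,\dots,v_m)\in(\mathbb R^n)^{2m+1},$$
let $\theta(u):=((u_i,v_i))_{i=1}^m$, and write $u_0=(t(u),\hat u_0)\in\mathbb R\times\mathbb R^{n-1}$. Define
$$Hu:=(A\theta(u)-t(u)c,\ \hat u_0),\qquad Tu:=(0,v_1,\dots,v_m,0,\dots,0).$$
Then $(u,Tu)\in\Theta(C^{2m+1})$ exactly when $\theta(u)\in\Theta^m$.

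Let $K:=C^{2m+1}\times C^{2m+1}$. For $Y=(y,y')$ put $MY:=(g+h,\ g-h)$, where
$$g:=H^TH(y+y')-T^T(y-y'),\qquad h:=T(y+y')+(y-y').$$
The matrix $M$ is integral and computable in polynomial time. It is positive semidefinite, since
$$\langle Y,MY\rangle=\|H(y+y')\|^2+\|y-y'\|^2.\tag{3.4}$$

Suppose that $Y\ne0$ and $(Y,MY)\in\Theta(K)$. Then (3.4) vanishes, so
$$Y=(u,u),\qquad Hu=0,\qquad MY=(2Tu,-2Tu),\qquad\theta(u)\in\Theta^m.\tag{3.5}$$
By (2.1) we have $t(u)\neq0$, and $\theta(u)/t(u)$ solves $A\theta=c$. Conversely, a solution of $A\theta=c$ in $\Theta^m$ yields $u$ as in (3.5) with $t(u)=1$, and then $(Y,MY)\in\Theta(K)$. By Lemma 2,
$$L\text{ has the Aubin property around }(0,0)\iff X=\emptyset.\tag{3.6}$$

(i) This follows from (3.6), Theorem 1 and (F1).

(ii) By the Tarski–Seidenberg theorem, the coderivative of the projection onto $C$ is described by a fixed quantifier-free formula. Hence (3.1) is a universal sentence of polynomial length. With Lemma 1 and (i), this gives completeness.

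To obtain unique solvability, put $\bar u:=d+f'(0)e$ and $\bar v:=s(0)$. By Lemma 1, $(\bar u,\bar v)\in\Theta$. The coordinates of this pair are algebraic, because $\varphi$ is semialgebraic and $y^0$ is rational. After a rational affine substitution, a real algebraic number is the only root in $[0,1]$ of an integer polynomial. Introducing variables for its powers, we see from Theorem 1 that $\{(\bar u,\bar v)\}$ is representable. We may therefore enlarge the representation of $X$ so that the last block of every solution is $(\bar u,\bar v)$.

Suppose that $Y^1\ne Y^2$ belong to $L(x)$, and put $F^j:=MY^j+x$. By Lemma 2, $Y:=Y^1-Y^2$ satisfies (3.5), with $t:=t(u)\neq0$. Moreover,
$$0=\langle Y,MY\rangle=-\langle Y^1,F^2\rangle-\langle Y^2,F^1\rangle.$$
Each block contributes a nonnegative amount to both inner products. So in every block both $Y^j$ are orthogonal to both $F^j$. In the distinguished block, $Y^1-Y^2$ equals $t\bar u$ and $F^1-F^2$ equals $2t\bar v$. Thus $\bar u$ lies in the span of $C\cap\bar v^\perp$, contrary to Lemma 1 (iv).

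In particular, $L(0)=\{0\}$. For any $x$ and $\varepsilon>0$, the problem with matrix $M+\varepsilon I$ has a solution by Lemma 2. These solutions stay bounded as $\varepsilon\downarrow0$, since otherwise a normalized cluster point would be a nonzero element of $L(0)$. Any cluster point belongs to $L(x)$.

(iii) Now the coderivative is described by a fixed Boolean combination of rational linear inequalities. A failure of (3.1) is certified by choosing one case for each block and solving a linear system, so the problem is in coNP. For hardness, one block with $u=\lambda e$ and $v=(1-\lambda)e$ represents the condition $\lambda\in\{0,1\}$. Hence the solution set of a subset sum instance is representable, and (3.6) applies. □

The construction also gives a quantitative statement that needs no complexity assumption. For rational polyhedral cones, the Lipschitz constant is at most singly exponential in a polynomial of the input length; see the proof of Theorem 4 (iii).

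**Corollary 1** *For every curved proper cone there are positive semidefinite integer matrices $M_k$, of order $O(k)$ and with entries $O(k)$, with the following property. For $B=I$ and $q=0$, the map $L$ is single-valued and Lipschitz, but its best Lipschitz constant exceeds $2^{2^{k-1}}$ for all large $k$.*

*Proof* Use the conditions $w_0=1/2$, $(w_{i-1},w_{i-1},w_i)\in G$ for $1\le i\le k$, and $w_k=0$. They represent the empty set with $O(k)$ blocks and equations and with bounded coefficients. By (3.6) and Lemma 2, the resulting map $L$ is single-valued and Lipschitz.

The values $w_i=2^{-2^i}$ violate only the last equation. They give $u$ with $t(u)=1$, $\theta(u)\in\Theta^m$ and $\|Hu\|=O(2^{-2^k})$. Choose $V\in\bar\partial_BS(0)$ that fixes $(u,u)$ and annihilates $(Tu,-Tu)$, and put $h:=(u-2Tu,\ u+2Tu)$. Then $\|h\|\ge1$ and
$$(MV+I-V)h=2(H^THu,\ H^THu).$$
Since $\|H\|$ and $\|M\|$ grow polynomially in $k$, the claim follows from (3.2). □

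**Corollary 2** *Deciding the Aubin property around $(0,0)$ is $\forall\mathbb R$-hard over a single cone of positive semidefinite matrices whose order is part of the input, already for $B=I$, $q=0$ and positive semidefinite $M$.*

*Proof* Take an instance from Theorem 2 (ii) with $C=\mathcal K^3$. Identify $y\in\mathbb R^3$ with the matrix $\begin{bmatrix}y_3+y_1&y_2\\y_2&y_3-y_1\end{bmatrix}$, and the product space with the space $\mathcal D$ of block diagonal symmetric matrices. Extend $M$ by the identity on $\mathcal D^\perp$. Denote the extension by $\tilde M$ and its solution map by $\tilde L$. Then $\emptyset\ne L(x)\subset\tilde L(x)$ for $x\in\mathcal D$. By Lemma 2, the Aubin property of $\tilde L$ implies that of $L$.

If $\tilde L$ lacks the property, there is $U\ne0$ with $(U,\tilde MU)$ in the set $\Theta$ of the semidefinite cone. Orthogonality forces $U\in\mathcal D$. In a suitable orthonormal basis, each element of $\bar\partial_BS(0)$ acts by entrywise multiplication with a symmetric matrix $\Omega$, which is a limit of divided difference matrices of $\max\{0,\cdot\}$ at decreasingly ordered eigenvalues [20]. By convexity, $\Omega_{ij}$ is nonincreasing in $i$.

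In this basis, $U_{ij}(\tilde MU)_{jk}\neq0$ requires $\Omega_{ij}=1$ and $\Omega_{kj}=0$, hence $i<k$. So the matrix product of $U$ and $\tilde MU$ is nilpotent. Each of its original $2\times2$ blocks therefore has zero trace and zero determinant. By (2.3) and Lemma 2, $L$ lacks the Aubin property too. □

For second-order cones, the difficulty comes from the number of blocks and not from their size.

**Theorem 3** *Replace $C^m$ in* (1.1) *by $\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$ with $n_i\ge2$, and let $B$ be surjective. For rational input of length $\ell$, the Aubin property can be decided in time $\ell^{O(m)}$.*

*Proof* By [19, Theorem 2], for one cone the inclusion $v\in D^*S(0)(u)$ holds exactly when, for some unit vector $\nu$ and some $\lambda\in[0,1]$, one of the following is true:

- $v=0$, or $v=u$, or $v=V(\nu,\lambda)u$;
- $v\in\mathcal K^n$ and $u-v\in\mathcal K^n$;
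- $u-v\in\mathbb R_+(-\nu,1)$ and $\langle v,(-\nu,1)\rangle\ge0$;
- $v\in\mathbb R_+(\nu,1)$ and $\langle u-v,(\nu,1)\rangle\ge0$.

At $\bar z\ne0$ a sublist applies, determined by the position of $\bar z$. Where $\nu$ and $\lambda$ occur in it, they are fixed by $\bar z^t=\rho\nu$, $\rho\ge0$ and $(2\lambda-1)\rho=\bar z_n$.

Each case is thus a bounded list of polynomial equations and nonstrict inequalities in the following quantities: the inner products of $u^t,v^t,\bar z^t,\nu$, the last coordinates of $u,v,\bar z$, and a bounded number of scalars. Here a vector identity is expressed by the vanishing of its squared norm.

To test (3.1), put $u=v-M^Tv$, require $\|v\|^2=1$, and choose one case in each block. There are $2^{O(m)}$ choices. Remove the inequalities by squared slack variables, and add the squares of all equations. The result is one equation $P(Q(\zeta))=0$, where $P$ has bounded degree and $Q$ has $O(m)$ components of degree at most two. Grigoriev and Pasechnik [13] proved that such an equation, with $N$ unknowns, $r$ components of $Q$ and $\deg P=\delta$, can be tested for real solutions in time $(\delta N)^{O(r)}$ times a polynomial in the bit length. □

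We turn to parameterizations that are not ample.

**Theorem 4** *Let $C$ be a proper cone.*

(i) *If $C$ is curved, $\mathrm{AUBIN}(C)$ is $\forall\exists\mathbb R$-hard, already for a scalar parameter and $q=\bar y=0$.*

(ii) *If $C$ is semialgebraic and nonpolyhedral, $\mathrm{AUBIN}(C)$ is $\forall\exists\mathbb R$-complete.*

(iii) *If $C$ is rational polyhedral, $\mathrm{AUBIN}(C)$ is $\Pi_2^p$-complete.*

*Proof* Let $\mathcal G:=\{(y,s)\in C\times C^*\mid\langle y,s\rangle=0\}$. By a *system* we mean finitely many conditions
$$(G_j(x,\zeta),H_j(x,\zeta))\in\mathcal G,$$
with rational linear maps $G_j,H_j$, a parameter $x\in\mathbb R$ and an unknown $\zeta\in\mathbb R^N$. Let $\Lambda(x)$ be its solution set. The condition $(\lambda e,\mu e^*)\in\mathcal G$ means $\lambda,\mu\ge0$ and $\lambda\mu=0$. So systems can express scalar complementarity and homogeneous linear equations and inequalities.

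We first bring a system into the form (1.1) with $q=0$, using three kinds of blocks.

- For each $i$, take two blocks $y_i^\pm$ with zero $F$-component, and substitute $\zeta_i=\langle e^*,y_i^+-y_i^-\rangle$.
- For each $j$, take a block $y_j$ with $F$-component $H_j(x,\zeta)$.
- For each coordinate $r$ of each $y_j-G_j(x,\zeta)$, take two blocks with $F$-components $re^*$ and $-re^*$. They force $r=0$ and are themselves free in $C$.

Then $\Lambda(x)$ is a linear image of $L(x)$. Conversely, any change of $\zeta$ is realized by adding nonnegative multiples of $e$, of comparable size, to the $y_i^\pm$ and updating the $y_j$. Hence $L$ is globally Lipschitz if and only if $\Lambda$ is.

(i) Call two scalar unknowns $(t,\alpha)$ with $0\le\alpha\le t$ a *fraction*. Fix an integer $R\ge\max|f|$. To each fraction attach unknowns $\beta,\tilde s$ and the conditions
$$|\beta|\le Rt,\qquad\langle\tilde s,e\rangle=t,\qquad(\tilde p,\tilde s)\in\mathcal G,\qquad\text{where }\tilde p:=ty^0+\alpha d+\beta e.$$
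If $t=0$, all these unknowns vanish. If $t>0$, then $\tilde s\ne0$, so $\tilde p\in\operatorname{bd}C$. By Lemma 1 (i) the only solution is $\tilde p=t\,p(\alpha/t)$, $\tilde s=t\,s(\alpha/t)$.

To *link* two fractions $(t,\alpha)$ and $(t',\alpha')$, require $(\tilde p,\tilde s')\in\mathcal G$. By Lemma 1 (ii), this is equivalent to
$$\alpha t'=\alpha't.\tag{3.7}$$

Given (1.3), write $w=(a,b)$ and $Z:=\{w\in[0,1]^{k+l}\mid P(w)=0\}$. The system has two groups of unknowns.

In the first group, $\sigma=|x|$ is imposed by complementarity of $\sigma+x$ and $\sigma-x$. Take fractions $(\sigma,\omega_i)$ and $(\omega_i,\omega_{ij})$ for $i,j\le k+l$, and link $(\omega_i,\omega_{ij})$ with $(\sigma,\omega_j)$. Impose the linear equations obtained from $P=0$ by replacing $1$, $w_i$, $w_iw_j$ with $\sigma$, $\omega_i$, $\omega_{ij}$. For $x\ne0$, the solutions of this group are the vectors $|x|\,\eta(w)$ with $w\in Z$, where $\omega=|x|w$ and $\eta$ is bounded. For $x=0$ the only solution is zero.

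The second group consists of $t\ge0$ and fractions $(t,\alpha_i)$ for $i\le k$. Its solutions are the vectors $t\,\xi(a)$ with $t\geq 0$ and $a\in[0,1]^k$, where $\xi(a)$ has $(1,a)$ among its coordinates. Finally, link $(t,\alpha_i)$ with $(\sigma,\omega_i)$ for $i\le k$. By (3.7),
$$\Lambda(x)=\{(|x|\,\eta(a,b),\ t\,\xi(a))\mid t\ge0,\ (a,b)\in Z\}\quad(x\ne0),\tag{3.8}$$
$$\Lambda(0)=\{(0,\ t\,\xi(a))\mid t\ge0,\ a\in[0,1]^k\}.$$

If (1.3) is true, then (3.8) also holds at $x=0$. Hence $\Lambda$ is globally Lipschitz with constant $\sup\|\eta\|$. If (1.3) is false, choose $a\in[0,1]^k$ outside the compact projection of $Z$. Then $(0,\xi(a))\in\Lambda(0)$ is not a limit of points of $\Lambda(x)$ with $0\neq x\to0$. So $\Lambda$ is not Lipschitz, and (i) follows from (F1).

(ii) For given $\kappa$, condition (1.2) is a universal-existential formula of polynomial length, and it remains true when $\kappa$ increases. Membership follows from (F2). Hardness follows from (i) and Lemma 1.

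(iii) For hardness, redefine a fraction by $0\le\alpha\le t$ and $\alpha(t-\alpha)=0$, and a link by $\alpha(t'-\alpha')=\alpha'(t-\alpha)=0$. These are scalar complementarity conditions, and the link is again equivalent to (3.7). The construction in (i) now encodes (1.3) with $\{0,1\}$ in place of $[0,1]$, which is $\Pi_2^p$-complete.

For membership, replace $\operatorname{Graph}L$ by its tangent cone at the reference point. Locally the two sets coincide up to translation. The new graph has a Boolean linear description of polynomial size, and it is a finite union of polyhedral cones, each of polynomial size.

By Hoffman's bound and Cramer's rule, every piece is Lipschitz on its domain with a common constant $\kappa_1=2^{\mathrm{poly}(\ell)}$, where $\ell$ is the input length. Their union is therefore outer Lipschitz at every point with constant $\kappa_1$. A closed-valued map that is outer Lipschitz with constant $\kappa_1$ and inner semicontinuous on a convex domain is Lipschitz there with the same constant [9, Theorem 3D.3].

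Thus, if the map is globally Lipschitz at all, a known constant of polynomial bit length works. In maximum norms this is a universal-existential sentence of linear real arithmetic. Such sentences can be decided in $\Pi_2^p$ [24]. □

For one of the standard cones of convex modelling, even decidability amounts to an open problem of Tarski.

**Corollary 3** *Let $C=\operatorname{cl}\{(\alpha,\sigma,\beta)\mid\sigma>0,\ \beta\ge\sigma\exp(\alpha/\sigma)\}$ be the exponential cone. Then $\mathrm{AUBIN}(C)$, with arbitrary $B$, is decidable if and only if the theory of the real exponential field is decidable.*

*Proof* Condition (1.2) is expressible in that theory, which gives one direction.

Suppose that $\mathrm{AUBIN}(C)$ is decidable. The cone is proper and curved, so the construction of Theorem 4 (i) applies. We may add to it relations $w_j=\exp(-w_i)$, by requiring $((-\omega_i,\sigma,\omega_j),\tilde s)\in\mathcal G$ and $\langle\tilde s,e\rangle=\sigma$ for a new unknown $\tilde s$. With $k=0$, the Aubin property then says that $Z\ne\emptyset$. So we can decide whether an integer polynomial in the $w_i$ and $\exp(-w_i)$ has a zero in the unit cube.

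Substituting $z_i=N(w_i'-w_i)$ and clearing denominators, we can decide whether $P(z,\exp z)=0$ has a solution in $[-N,N]^l$, for any integer polynomial $P$. Every existential sentence is effectively equivalent to the solvability of such an equation in $\mathbb R^l$. Hence the true existential sentences are recursively enumerable. Macintyre and Wilkie [16] proved that these sentences, together with a recursive set of axioms, axiomatize the complete theory. The theory is therefore decidable. □

Lastly we consider the convex program
$$\begin{array}{ll}\text{minimize}&\langle q+x,y\rangle\\ \text{subject to}&Ay+c\in\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m},\end{array}\tag{3.9}$$
and now write $L(x)$ for its solution set. Stability of such programs is well understood under constraint nondegeneracy [4], and tilt stability has been characterized without nondegeneracy for one cone [3]. In the polyhedral case, (1.2) just says that $\bar y$ is the unique solution, which can be tested in polynomial time. For smooth nonlinear constraints, it is known that second-order data need not determine tilt stability [10]. The next result exhibits a different obstruction, which is present when all data are linear.

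**Theorem 5** *For strictly feasible programs* (3.9) *with rational data and a given rational $\bar y\in L(0)$, deciding the Aubin property around $(0,\bar y)$ is $\forall\mathbb R$-complete. It is already $\forall\mathbb R$-hard to distinguish maps $L$ that are single-valued with Lipschitz constant $1$ near $0$ from maps without the Aubin property.*

*Proof* Let $y\ne y'$ belong to $L(x)$, and let $\delta>0$. Comparing objective values, every $y''\in L(x+\delta(y-y'))$ satisfies $\langle y''-y',y-y'\rangle\le0$. Hence $\|y''-y\|\ge\|y-y'\|$. So the Aubin property forces $L(x)=\{y\}$ for all $(x,y)\in\operatorname{Graph}L$ near $(0,\bar y)$. It therefore implies that, for some $\kappa>0$,
$$\|y-y'\|\le\kappa\|x-x'\|\quad\text{for all }(x,y),(x',y')\in\operatorname{Graph}L\cap\big((0,\bar y)+\kappa^{-1}\mathbb B\big).\tag{3.10}$$

Conversely, (3.10) makes $\bar y$ a strict minimizer. By convexity, slightly tilted problems then have solutions near $\bar y$, and the Aubin property follows. Under strict feasibility, the graph is described by the Karush–Kuhn–Tucker conditions. Thus (3.10) is a universal formula, and (F2) gives membership in $\forall\mathbb R$.

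For hardness we use the theorem of Mnëv and Shor [18, 23]: it is $\exists\mathbb R$-complete to decide whether points can be placed in the plane with prescribed nonzero orientations of all triples. Collect their coordinates in $w$. The question is whether
$$g_i(w)<0\quad\text{for all }i\tag{3.11}$$
has a solution, where each $g_i$ is $\pm2$ times an orientation determinant.

Such a determinant has six quadratic monomials, and each of its variables occurs in two of them. Since $\pm2\xi\eta=(\xi\pm\eta)^2-\xi^2-\eta^2$, the form $2\|w\|^2+g_i(w)$ is an explicit sum of squares of integer linear forms. In the variables $y=(w,\rho,\tau)$, consider
$$\text{minimize }\ \tau+\langle x,y\rangle\quad\text{subject to}\quad3\|w\|^2\le\tau,\qquad3\|w\|^2+g_i(w)+\rho^2\le\tau\ \text{ for all }i.$$
An inequality $\|Hy\|^2\le\tau$ says that $(2Hy,\tau-1,\tau+1)$ lies in a second-order cone. So this is a program (3.9), and $(0,0,1)$ is strictly feasible. Its feasible set is the epigraph of the convex function
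$$\psi(w,\rho):=3\|w\|^2+\max\{0,\ \rho^2+\max_ig_i(w)\}\ \ge\ \|w\|^2+\rho^2.$$
In particular, $L(0)=\{0\}$.

If (3.11) has no solution, then
$$\psi(w,\rho)=\|w\|^2+\rho^2+\max_i\big(2\|w\|^2+g_i(w)\big).$$
This function is strongly convex with modulus $2$. Writing $x=(\hat x,x_\tau)$, the optimal $(w,\rho)$ is a $\frac12$-Lipschitz function of $\hat x/(1+x_\tau)$, and $\tau=\psi(w,\rho)$. The Lipschitz modulus of $\psi$ at the origin is zero. Hence $L$ is single-valued with Lipschitz constant $1$ near $0$.

If $\bar w$ solves (3.11) and $\varepsilon>0$, then $\psi(w,\rho)=3\|w\|^2$ near $(\varepsilon\bar w,0)$. For $x=(-6\varepsilon\bar w,0,0)$, the set $L(x)$ therefore contains $(\varepsilon\bar w,\rho,3\varepsilon^2\|\bar w\|^2)$ for all small $\rho$. Since $\varepsilon$ is arbitrary, the Aubin property fails. □

## 4 Conclusion

Near a curved boundary point, the limiting Jacobians of the projection impose orthogonality on a varying pair of vectors, and this suffices to express multiplication. As a result, over every nonpolyhedral semialgebraic proper cone, the coderivative test for ample parameterizations is exactly as hard as deciding that a system of real polynomial equations has no solution. Without ampleness the problem is complete for the next level of the real hierarchy.

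These are worst-case results, and their reading as impossibility statements rests on the conjectured separation of the classes. We have not settled the case of general $B$ with a fixed number of second-order cones, nor that of cones which are neither polyhedral nor curved.
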